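# REMOVABLE SINGULARITIES IN STOCHASTIC APPROXIMATIONS FOR FINITE-STATE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ODE method for algorithms driven by a finite Markov chain normally requires a single recurrent class at every parameter value. This paper asks whether the iterates can cross values, called poles, at which the chain has several. Suppose the parameter is scalar, the transition probabilities are real analytic, and neither end of the parameter interval is a pole. Then a pole can be the limit of the iterates only if one of at most $2d-1$ explicit laws on the $d$ states gives the update zero mean.

It follows that Robbins–Monro steering of an average cost works along every analytic path joining two unichain policies, for all but finitely many targets between their costs. This is false for piecewise linear paths and for $C^\infty$ paths: in an example with 18 states and polynomial step sizes, a single pole captures the iterates with positive probability for a whole interval of targets. For steering in higher dimensions, with analytic data and almost every target, the ODE approximation holds at all interior points outside a set of codimension two.

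**Keywords:** Stochastic Approximation, ODE method, multichain models, metastability, steering, matrix-forest theorem.

## 1. INTRODUCTION

A Stochastic Approximation with Markovian noise moves a parameter $\eta_n$ by small multiples of $f(\eta_n,X_{n+1})$, while the state $X_n$ evolves under a transition matrix $P(\eta_n)$. The ODE method [9] replaces $f$ by its mean $F(\eta)$ under the invariant law of $P(\eta)$. Following Métivier and Priouret [12], the error is usually controlled through the Poisson equation.

For finite state spaces, Ma, Makowski and Shwartz [11] obtained conditions on the model data under which this works. Their first condition, (C1), asks for a single aperiodic recurrent class at every $\eta$. It keeps a determinant away from zero, and so keeps poles out of the solution to the Poisson equation. When they steer a cost by randomizing between two policies, they need the condition only for those two, since mixtures inherit it. Their flow control scheme, however, follows a polygonal path through several deterministic policies. In a general decision process, such a path may meet a policy with several recurrent classes. *Is it enough that the two ends of the path be unichain?*

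There is reason for doubt. Near a pole the relaxation time is unbounded. Whatever the step size, there is thus a layer in which the parameter moves faster than the chain mixes.

Later work based on the Poisson equation assumes ergodicity uniformly on compact parameter sets [1,7], or lets it deteriorate toward a boundary from which the iterates are kept away [2]. Without uniqueness of the invariant law, the closest general results replace the ODE by a differential inclusion containing the means of $f$ under all invariant laws [3,10,16]; see also [4]. A pole then remains a possible limit whenever the convex hull of these means contains the origin. In a steering problem this typically occurs for an interval of targets.

It is shown here that for analytic paths this interval can be replaced by a finite set, and that for piecewise linear or $C^\infty$ paths it cannot. The reason is parity. A nonnegative analytic function vanishes to even order, so the chain has the same hierarchy of metastable classes on both sides of a pole. A class whose drift is positive contains a subclass whose drift is positive. The process can descend through such subclasses as it approaches the pole, and climb back through the same ones on the other side.

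The hierarchy itself is classical [6,8]. The use of forest formulas to control relative perturbations of a chain is also known [8,13,15]. The contribution of this paper is the crossing argument, its consequences, and the counterexample.

Section 2 states the general results. Section 3 applies them to steering and gives the counterexample. Section 4 collects estimates for slowly mixing chains, and Section 5 proves the averaging theorem. Throughout, $\|\cdot\|$ is the $\ell^1$ norm of a signed measure, or the largest such norm among the rows of a matrix. The symbols $K$ and $c_1$ denote positive constants that may change from line to line.

## 2. THE ALGORITHM: SET-UP AND RESULTS

### The algorithm

Let $S$ have $d$ elements, and let $G\subset\mathbb R^p$ be compact and convex with nonempty interior. With $\Pi_G$ the nearest-point projection and $\mathcal F_n$ the history up to time $n$, the algorithm is

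$$\eta_{n+1}=\Pi_G\{\eta_n+a_nf(\eta_n,X_{n+1})\},\qquad P[X_{n+1}=y\mid\mathcal F_n]=p_{X_ny}(\eta_n).\tag{2.1}$$

The initial condition is arbitrary, and the step sizes satisfy

$$0<a_n\downarrow0,\qquad \sum a_n=\infty,\qquad \sum a_n^2<\infty.\tag{2.2}$$

Put $t_n=\sum_{i<n}a_i$.

### The assumptions

The matrix $P(\eta)=(p_{xy}(\eta))$ and the function $f(\eta,x)$ are always assumed continuous in $\eta$. A point $\eta$ is *regular* if $P(\eta)$ has a single recurrent class, possibly periodic. Otherwise it is a *pole*. At a regular point, let $\pi(\eta)$ be the invariant law, and set $F(\eta)=\sum_x\pi(\eta,x)f(\eta,x)$.

Two conditions on a pole $\eta^\circ$ will be used. The pole is *balanced* if the first holds.

**(B1)** The point $\eta^\circ$ is interior to $G$. Near it there is a $C^1$ function $\phi$, with $\phi(\eta^\circ)=0$ and $\nabla\phi(\eta^\circ)\ne0$, such that the points with $\phi\neq0$ are regular. Each off-diagonal entry either vanishes near $\eta^\circ$ or has the form

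$$p_{xy}(\eta)=q_{xy}(\eta)\,|\phi(\eta)|^{k_{xy}},\tag{2.3}$$

with $q_{xy}$ continuous and positive and $k_{xy}\ge0$.

Let $Q_u$ be the generator with off-diagonal entries $q_{xy}(\eta^\circ)u^{k_{xy}}$, or zero for the vanishing entries. Put $R_\lambda(u)=\lambda(\lambda I-Q_u)^{-1}$. Lemma 4.1 provides exponents $0=r_0<r_1<\dots<r_L<r_{L+1}=\infty$ and idempotent stochastic matrices $E_0,\dots,E_L$ such that

$$\lim_{u\downarrow0}R_{u^r}(u)=E_\ell\qquad\text{for } r_\ell<r<r_{\ell+1}.$$

The recurrent classes $C$ of $E_\ell$ are the *classes of level $\ell$*. Their invariant laws $\mu_C$ are the *metastable laws* at $\eta^\circ$, and there are at most $2d-1$ of them. Level $L$ has one class. Its law is the limit of $\pi(\eta)$ at $\eta^\circ$, and $\pi$ and $F$ are extended accordingly.

**(B2)** For every class $C$ of every level,

$$v_C:=\nabla\phi(\eta^\circ)\cdot\sum_x\mu_C(x)f(\eta^\circ,x)\ne0.$$

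Let $\Sigma$ be the set of poles at which (B1)–(B2) cannot be satisfied. It is shown in Section 4 that $\Sigma$ is closed and that $F$ is continuous on $G\setminus\Sigma$.

### The results

A *rest point* in $[0,1]$ is a zero of $F$, or an endpoint at which $F$ points outward.

**Theorem 2.1.** *Let $G=[0,1]$, let $P$ be analytic on $(0,1)$, and let both endpoints be regular. Then the poles are finite in number and balanced, and $\pi$ extends analytically across them. Almost surely, if $\eta_n$ converges, its limit is either a rest point or a pole $\eta^\circ$ at which $f(\eta^\circ,\cdot)$ has zero mean under some metastable law. If $F$ vanishes on no interval, then $\eta_n$ converges a.s.*

This rests on the following averaging theorem, valid in every dimension and proved in Section 5.

**Theorem 2.2.** *Let $\chi$ be continuous on $G$ with support disjoint from $\Sigma$. For every $T>0$, almost surely,*

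$$\lim_n\ \sup_{k\ge n,\ t_k\le t_n+T}\Big|\sum_{i=n}^ka_i\,\chi(\eta_i)\big(f(\eta_i,X_{i+1})-F(\eta_i)\big)\Big|=0.\tag{2.4}$$

For $\chi\equiv1$ this is the Kushner–Clark condition, as in [11, Thm. 2.2]. The ODE method therefore applies on the event that the iterates eventually stay away from $\Sigma$, however often they meet other poles. The next result, proved in Section 4, shows that $\Sigma$ is small.

**Theorem 2.3.** *Let $P$ be analytic on the interior of $G$ and unichain at one interior point. Let $f(\eta,x)=V-c(x)$ with $c:S\to\mathbb R^p$. For every $V$ outside a countable union of hyperplanes, the interior points of $\Sigma$ are covered by countably many analytic submanifolds of codimension two.*

**Proof of Theorem 2.1.** By the tree formula recalled in Section 4, $\pi$ is a quotient of polynomials in the $p_{xy}$, and the denominator vanishes exactly at the poles. This denominator is continuous on $[0,1]$, analytic inside, and nonzero at the ends. It thus has finitely many zeros. Since $\pi$ is bounded, it extends analytically across them.

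At a pole, an entry that is not identically zero equals $q(\eta)(\eta-\eta^\circ)^k$ with $q(\eta^\circ)\neq0$. Nonnegativity on both sides makes $k$ even and $q$ positive. This gives (B1).

Now fix a sample path on which (2.4) holds for a countable family of functions $\chi$, chosen so that one of them equals 1 on any given compact subset of $G\setminus\Sigma$. Let $I$ be a closed interval, disjoint from $\Sigma$ and not containing 1, on which $F\ge c_1$. While the iterates are in $I$, and $n$ is large, the projection can only move them to the right. By (2.4), over any part of a stay in $I$ of duration $t\le1$ on the scale $t_n$, they advance by at least $c_1t-o(1)$. So they can neither remain in $I$ forever nor cross it from right to left at late times. The symmetric statement holds where $F<0$.

The assertion about the limit follows. If $\underline{\lim}\,\eta_n<\overline{\lim}\,\eta_n$, every closed interval strictly between these values is crossed infinitely often in both directions. This forces $F$ to vanish between them. □

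## 3. APPLICATIONS AND EXAMPLES

### Steering along a path of policies

Consider a decision process on $S$ with cost $c:S\to\mathbb R$. Let $g^\eta$, $0\le\eta\le1$, be stationary policies with transition matrices $P(\eta)$, and put $J(\eta)=\sum_x\pi(\eta,x)c(x)$. The steering scheme of [11] uses $g^{\eta_n}$ at time $n$ and sets

$$\eta_{n+1}=\Pi_G\{\eta_n+a_n(V-c(X_{n+1}))\}.\tag{3.1}$$

**Theorem 3.1.** *Let $P$ be continuous on $[0,1]$ and analytic on $(0,1)$. Let $g^0$ and $g^1$ be unichain, with $J(0)<V<J(1)$. Then $\eta_n$ converges a.s. Suppose also that $V$ is not the mean of $c$ under a metastable law at a pole, which excludes at most $2d-1$ values per pole. Then a.s. the limit solves $J(\eta)=V$, and $n^{-1}\sum_{i\le n}c(X_i)\to V$.*

**Proof.** The function $F=V-J$ has finitely many zeros, and neither endpoint is a rest point. Theorem 2.1 gives convergence and identifies the limit. That limit is regular, since at a pole $\pi$ is itself a metastable law.

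For each root $b$, solve $c-V=h-P(b)h$. Then $\sum_{i\le n}(c(X_i)-V)$ is the sum of a bounded term, a martingale with bounded increments, and $\sum_{i\le n}(P(\eta_i)-P(b))h(X_i)$. All three are a.s. $o(n)$ on the event $\eta_n\to b$. □

Some exclusion is necessary. If $x$ is absorbing at a pole $\eta^\circ$ and $c(x)=V$, the algorithm started at $(\eta^\circ,x)$ never moves, whatever the value of $J(\eta^\circ)$.

### Three paths through the same policies

The states are pairs $(c,j)$, where $c\in\{-1,0,1\}$ is the cost and $j\in\{0,\dots,5\}$. There are three actions. Action $0$ resets $j$ to $0$ and leaves $c$ unchanged. Action $\sigma=\pm1$ replaces $j$ by $j'=\min(j+1,5)$, and replaces $c$ by

$$|c|\,\sigma\ \text{ if } j'\le3,\qquad 0\ \text{ if } j'=4,\qquad \sigma\ \text{ if } j'=5.$$

Take $G=[-1,1]$. Each of the following paths uses the constant action $\eta$ at $\eta=-1,0,1$.

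- The *polygonal path* plays $\operatorname{sgn}\eta$ with probability $\psi(|\eta|)=|\eta|$, and plays $0$ otherwise.
- The *$C^\infty$ path* does the same with $\psi(u)=e^{1-1/u}$.
- The *cubic path* plays $\pm1$ with probabilities $\eta^2(1\pm\eta)/2$, and plays $0$ otherwise.

**Theorem 3.2.** *Let $0<V<1$. On each path, $P(\eta)$ has a single aperiodic recurrent class for every $\eta\ne0$.*

*(i) On the first two paths, $J(\eta)=\operatorname{sgn}(\eta)\psi(|\eta|)$. Let $X_0$ be arbitrary and $0<|\eta_0|<1$. Let $a_n=a(n+1)^{-\gamma}$ with $\frac12<\gamma\le1$ and $20a<\min(|\eta_0|,1-|\eta_0|)$. Then $P[\eta_n\to0]>0$.*

*(ii) On the cubic path, $J(\eta)=\eta^3$. For every initial condition and all step sizes satisfying (2.2), $\eta_n\to V^{1/3}$ a.s.*

On the polygonal path the mean field is exactly $V-\eta$. Conditions (C2)–(C4) and (D1)–(D2) of [11] all hold, and (C1) fails at one point.

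**Proof.** Let $u$ be the probability of a nonzero action. If $u=1$, the chain is absorbed at $(\eta,5)$. Suppose $0<u<1$. The state $(0,4)$ is accessible from everywhere and leads to $(0,0)$, which has a loop. This proves the first assertion.

Consider a cycle between two visits to $j=4$. Nonzero costs occur exactly when its first step goes to $j=5$, and they then persist to the end of the cycle. The counter has the same transition law from 5 as from 4, so the mean time from 5 to 4 equals the mean cycle length. Hence $c\ne0$ has stationary probability $u$. A nonzero $c$ equals the most recent nonzero action, so $J(\eta)$ is the mean action. This gives both formulas for $J$.

For (ii), the classes of level 0 are the three states $(c,0)$, and all other classes are unions of these. The generator $Q_u$ is invariant under $c\to-c$. A class is therefore either symmetric, with mean cost 0, or disjoint from its mirror image and equal to one of the states $(\pm1,0)$. The excluded targets lie in $\{-1,0,1\}$, and Theorem 3.1 applies.

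For (i), first play five nonzero actions, which makes $c=\operatorname{sgn}\eta_0$. Afterwards play a nonzero action exactly when $j=0$ and $c\eta<0$. Every finite part of this trajectory has positive probability. Along it $c\neq0$, and $\eta_n$ changes sign infinitely often. Hence there are arbitrarily large $n_0$ for which, with positive probability,

$$c\neq0,\qquad j=0,\qquad |\eta_{n_0}|\le8a_{n_0}.$$

Condition on this event. Choose $\frac14<\beta<\frac\gamma2$, and put $s_n=n^{-\beta}$ and $b_n=\psi^{-1}(s_n)$. Since $\psi^{-1}$ is concave near 0,

$$b_{n-1}-b_n\le Kb_{n-1}/n=o(a_n).\tag{3.2}$$

Let $\tau$ be the first time $n>n_0$ at which $j=4$ or $|\eta_n|>b_n$. The probability that $\tau=n$ and $j=4$ is at most $s_{n-4}^4$, which is summable.

Suppose instead that $\tau=n$ and $j\ne4$. The function $\psi$ is Lipschitz. So during the preceding $N=\lfloor c_1s_n/a_n\rfloor=o(n)$ steps, $\psi(|\eta_i|)\ge s_n/2$ and $\eta_i$ had constant sign. For large $n_0$ these steps all come after $n_0$, because $a_{n_0}=o(s_{2n_0})$.

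A nonzero action at any of these steps would have set $c=\operatorname{sgn}\eta$ for the remaining ones. The last step would then have reduced $|\eta|$ by at least $(1-V)a_{n-1}$, and (3.2) would give $|\eta_n|\le b_n$. So all $N$ actions were zero. This has probability at most

$$(1-s_n/2)^N\le\exp(-c_1n^{\gamma-2\beta}),$$

which is also summable. Thus $\tau=\infty$ with conditional probability at least $\frac12$ when $n_0$ is large. On that event $\eta_n\to0$. □

On the first two paths, the states with nonzero cost relax to $c=1$ on the right of the pole and to $c=-1$ on its left. Each side therefore sends the iterates back. The failure cannot be seen in the long-run cost, since Kronecker's lemma shows that the average cost still tends to $V$ on the trapping event.

## 4. SOME ESTIMATES FOR SLOWLY MIXING CHAINS

The matrix-forest theorem [5] states that, for a generator $Q$ on $S$ and $\lambda>0$,

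$$\lambda(\lambda I-Q)^{-1}(x,y)=\frac{\sum_{j=1}^d\lambda^jW_j(x,y)}{\sum_{j=1}^d\lambda^jW_j}.\tag{4.1}$$

Here $W_j$ is the total weight of the spanning forests of $S$ with $j$ trees, with edges directed toward the roots. The weight of a forest is the product of the entries of $Q$ over its edges. The sum $W_j(x,y)$ retains the forests in which $x$ lies in a tree rooted at $y$.

For $Q=P-I$, there is a single recurrent class exactly when $W_1>0$. In that case the tree formula $\pi(y)=W_1(x,y)/W_1$ holds.

Fix a balanced pole $\eta^\circ$. Below, terms containing $r_{\ell+1}$ are omitted when $\ell=L$.

**Lemma 4.1.** *There are $\theta>0$, exponents $r_\ell$ and stochastic matrices $E_\ell$ such that, for $\lambda>0$ and $0<u\le1$,*

$$\|R_\lambda(u)-E_\ell\|\le K\big(\lambda u^{-r_\ell}+u^{r_{\ell+1}}/\lambda+u^\theta\big).\tag{4.2}$$

*Moreover, $E_\ell E_m=E_mE_\ell=E_m$ for $\ell\le m$. The matrix $E_0$ is the Cesàro limit of $P(\eta^\circ)^n$, and every row of $E_L$ equals $\lim_{\eta\to\eta^\circ}\pi(\eta)$.*

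**Proof.** For $Q_u$, each $W_j$ is a sum of monomials in $u$ with positive coefficients. The sum is nonempty because a spanning tree exists. Let $w_j$ be its least exponent.

Let $r_1<\dots<r_L$ be the positive breakpoints of $r\mapsto\min_j(w_j+jr)$. Let $j_\ell$ be the minimizer on $(r_\ell,r_{\ell+1})$, so that $j_L=1$. Since $j_\ell$ remains a minimizer at the ends of this interval,

$$\frac{\lambda^jW_j}{\lambda^{j_\ell}W_{j_\ell}}\le\begin{cases}K(\lambda u^{-r_\ell})^{j-j_\ell},&j>j_\ell,\\ K(u^{r_{\ell+1}}/\lambda)^{j_\ell-j},&j<j_\ell.\end{cases}\tag{4.3}$$

The ratio $W_{j_\ell}(x,y)/W_{j_\ell}$ tends to a limit $E_\ell(x,y)$, with error $O(u^\theta)$. Together with (4.1) and (4.3), this gives (4.2).

The product rule follows from the resolvent identity

$$R_\lambda R_{\lambda'}=R_{\lambda'}R_\lambda=\frac{\lambda R_{\lambda'}-\lambda'R_\lambda}{\lambda-\lambda'}.$$

Take $\lambda=u^r$ and $\lambda'=u^{r'}$, with $r<r'$ in the intervals of levels $\ell$ and $m$, and let $u\downarrow0$. To identify $E_0$, let $\lambda\downarrow0$ in (4.1) for $Q=P(\eta^\circ)-I$. To identify $E_L$, cancel $|\phi|^{w_1}$ in the tree formula. □

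This cancellation extends $\pi$ continuously to a neighborhood of $\eta^\circ$. The entries of $E_\ell$ are quotients of polynomials with nonnegative coefficients in the $q_{xy}(\eta^\circ)$. Moving $\eta^\circ$ along $\{\phi=0\}$ therefore leaves the classes unchanged and moves their laws continuously. It follows that $\Sigma$ is closed.

Since $E_\ell$ is idempotent, $E_\ell(x,\cdot)=\sum_CE_\ell(x,C)\mu_C$, the sum being over the classes of level $\ell$. Define the *basin* of such a class by

$$\hat C=\{x:E_\ell(x,\cdot)=\mu_C\}.$$

It contains $C$, and at level $L$ it is all of $S$. The product rule has two consequences.

- **(H1)** If $C$ has level $\ell$ and $x\in\hat C$, then $E_{\ell+1}(x,\cdot)=\mu_CE_{\ell+1}$.
- **(H2)** If $D$ has level $\ell+1$, then $\mu_D$ is a mixture of laws $\mu_C$ of level $\ell$ with $C\subset D$. For each of these, $\hat C\subset\hat D$.

Any two classes are thus nested or disjoint, and equal classes carry equal laws. This gives the bound $2d-1$.

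Call an adapted process *$(u,\zeta)$-driven* if each of its steps uses a stochastic matrix, which may depend on the past, whose off-diagonal entries are within factors $e^{\pm\zeta}$ of those of $Q_u$. A process driven for finitely many steps can be continued with any one such matrix, so the following lemmas apply to it.

**Lemma 4.2.** *Let $X$ be $(u,\zeta)$-driven, let $g\ge0$, and put*

$$H_i=\frac\lambda{1+\lambda}E\Big[\sum_{k\ge0}(1+\lambda)^{-k}g(X_{i+k})\Bigm|\mathcal F_i\Big].$$

*Then $H_i$ is within factors $e^{\pm2d\zeta}$ of $R_\lambda(u)g(X_i)$.*

**Proof.** Regard the choice of an admissible row as an action in a discounted decision problem. The action sets are compact, so the largest and smallest values are attained by stationary choices [14, Ch. 6]. The Bellman inequalities place $H_i$ between these values, whatever the filtration. For a stationary choice the value is given by (4.1), in which each forest has fewer than $d$ edges. □

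For $n\ge1$, define

$$\Delta_\ell(u,n)=\frac1{nu^{r_\ell}}+nu^{r_{\ell+1}}+u^\theta.$$

**Lemma 4.3.** *For every $\varepsilon>0$ there are $\zeta>0$ and $K$ with the following property. Let $X$ be $(u,\zeta)$-driven, and let $X_0\in\hat C$ with $C$ of level $\ell$. With probability at least $1-K\Delta_\ell(u,n)$, the states $X_1,\dots,X_n$ all lie in $\hat C$, and their empirical law is within $\varepsilon$ of $\mu_C$.*

**Proof.** By enlarging $K$, one may assume that $\Delta=\Delta_\ell(u,n)$, and hence $u$, is as small as needed.

Apply Lemma 4.2 with $\lambda=1/n$ and $g=1_{S\setminus C}$. By (4.2), $H_0\le K\Delta$, whereas $H_i\ge c_1$ whenever $X_i\notin\hat C$. If $\tau$ is the exit time from $\hat C$, then

$$H_0\ge E\big[(1+\lambda)^{-\tau}H_\tau;\ \tau\le n\big].$$

Hence $P[\tau\le n]\le K\Delta$.

Next take $g=1_{\{y\}}$ and $\lambda=\zeta u^{r_\ell}$. By (4.2) and Lemma 4.2, $|H_i-\mu_C(y)|\le K_0\zeta$ while $X_i\in\hat C$, with $K_0$ independent of $\zeta$. Also,

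$$g(X_i)-H_i=\lambda^{-1}\big(H_i-E[H_{i+1}\mid\mathcal F_i]\big).$$

Cut $1,\dots,n$ into pieces of length $m=\lceil1/(\lambda\zeta)\rceil$ and a remainder, and note that $m/n\le2\zeta^{-2}\Delta$. The mean of $g(X_i)-H_i$ over a piece is bounded by 1. By telescoping, its conditional expectation is at most $\zeta$ in absolute value.

Chebyshev's inequality for martingales now shows that the mean over $1,\dots,n$ exceeds $3\zeta$ in absolute value with probability at most $K\Delta$. Sum over $y$, and choose $\zeta$ small. □

**Lemma 4.4.** *Let $\ell\ge1$, $E_\ell(x,y)>0$ and $\kappa>0$. For all small $u$, a $(u,1)$-driven process started at $x$ visits $y$ within $\kappa u^{-r_\ell}$ steps with probability at least $c_1$.*

**Proof.** Take $\lambda=tu^{r_\ell}$ with $t\ge1$, and $g=1_{\{y\}}$. By (4.1), (4.3) and Lemma 4.2, $H_0\ge c_1t^{-d}$ for small $u$, with $c_1$ independent of $t$. If $\lambda\le1$, the times after $\kappa u^{-r_\ell}$ contribute at most $e^{-\kappa t/2}$ to $H_0$. Fix $t$ so large that this is less than $c_1t^{-d}/2$. □

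**Proof of Theorem 2.3.** The zeros of a nonzero analytic function on a connected manifold are covered by countably many analytic hypersurfaces. Indeed, at each zero some derivative vanishes and has nonzero gradient. Apply this to $W_1(\eta)$. The interior poles are then covered by countably many connected pieces $H=\{\phi=0\}$, each lying in a chart in which $\phi$ is a coordinate.

In such a chart, every off-diagonal entry that is not identically zero factors as $q_{xy}\phi^{k_{xy}}$, with $q_{xy}$ analytic and not identically zero on $H$. Discard the zeros of the $q_{xy}$ on $H$. They are covered by countably many submanifolds of codimension two.

At any remaining point, nonnegativity makes $k_{xy}$ even and $q_{xy}$ positive. The nearby points with $\phi\ne0$ are regular, since every entry that is not identically zero is positive there. So each remaining pole is balanced.

On each of the countably many components of what remains of $H$, the function $v_C=\nabla\phi\cdot(V-\mu_Cc)$ is analytic. Evaluation at one point shows that it can vanish identically only for $V$ in a hyperplane. For every other $V$, its zeros are covered by countably many submanifolds of codimension two. □

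## 5. A PROOF OF THEOREM 2.2

The main step bounds the time the state needs to average, uniformly in its starting position.

**Proposition 5.1.** *Let $\eta^\circ\in G\setminus\Sigma$. Put $r=r_L$ if $\eta^\circ$ is a pole, and $r=0$ otherwise. For every $\varepsilon>0$ there is $K_\varepsilon$ such that the following holds for all small $\delta>0$. Suppose that*

$$|\eta_n-\eta^\circ|\le\delta,\qquad K_\varepsilon a^{-r/(1+r)}\le N\le\delta/a,\qquad(1-\delta)a\le a_i\le a\quad(n\le i<n+N).$$

*Then the empirical law $\nu$ of $X_{n+1},\dots,X_{n+N}$ satisfies*

$$E\big[\|\nu-\pi(\eta^\circ)\|\bigm|\mathcal F_n\big]\le\varepsilon.$$

At a regular point, use the Poisson equation for $P(\eta^\circ)$, as in the proof of Theorem 3.1. It bounds the expectation by $K(N^{-1/2}+\omega)$, where $\omega$ is the largest value of $\|P(\eta)-P(\eta^\circ)\|$ for $|\eta-\eta^\circ|\le K\delta$. This proves the proposition in that case.

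Now let $\eta^\circ$ be a pole satisfying (B1)–(B2), and shift time so that $n=0$. Step sizes after time $N$ do not affect $\nu$, so set them equal to $a$. The number $\delta$ is chosen last. As $\delta\to0$, so does $a$, and all the iterates considered below stay in an arbitrarily small neighborhood of $\eta^\circ$. In particular, the projection is inactive.

Write

$$u_i=\phi(\eta_i),\qquad g(x)=\nabla\phi(\eta^\circ)\cdot f(\eta^\circ,x),\qquad v_*=\min_C|v_C|,\qquad s_C=\operatorname{sgn}v_C.$$

For small $\delta$,

$$|u_{i+1}-u_i-a\,g(X_{i+1})|\le av_*/4.\tag{5.1}$$

The relevant distances from the pole are

$$\rho_\ell=a^{1/(1+r_\ell)},\qquad a=\rho_0\ll\rho_1\ll\dots\ll\rho_L.$$

At distance $\rho_\ell$, the travel time $|u|/a$ equals the relaxation time $|u|^{-r_\ell}$.

Consider a block of $n\le\kappa|u|/a$ steps that starts at $u\ne0$. During the block, $|u_i-u|\le K\kappa|u|$. By (2.3), the state is then $(|u|,\zeta)$-driven for any prescribed $\zeta$, provided $\kappa$ and $\delta$ are small. *This holds with the same generator for both signs of $u$.*

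Call the block *good for $C$* if the event of Lemma 4.3 occurs, with an accuracy that puts the empirical mean of $g$ within $v_*/4$ of $v_C$. By (5.1), a good block moves $u$ by at least $nav_*/2$ in the direction $s_C$.

Say that the process *can reach* a set *at scale $\rho$* if it enters the set within $K\rho/a$ steps with conditional probability at least $c_1$. The constants must not depend on $a$, on $\delta$, or on the starting time and state within the stated range. Such a move changes $u$ by $O(\rho)$, and a bounded number of moves can be composed.

**Lemma 5.2.** *Start with $X\in\hat C$, where $C$ has level $\ell$.*

*(i) If $\ell<L$, then for every $M\ge1$ there is $M_0$ such that the following moves are possible at scale $\rho_{\ell+1}$.*

- *From $M_0\rho_\ell\le s_Cu\le M\rho_{\ell+1}$, the process can reach $\{X\in\hat C,\ s_Cu\ge M\rho_{\ell+1}\}$.*
- *From $M_0\rho_\ell\le-s_Cu\le M\rho_{\ell+1}$, it can reach $\{X\in\hat C,\ |u|\le M_0\rho_\ell\}$.*

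*(ii) If $\ell=L$, there is $M_0$ such that, from $s_Cu\ge M_0\rho_L$, the quantity $s_Cu_i$ stays above half its starting value until time $N$ with probability at least $c_1$.*

**Proof.** Use consecutive blocks of length $n=\lfloor\kappa|u|/a\rfloor$, where $u$ is the position at the start of the block. If $|u|\ge M_0\rho_\ell$ and $\kappa M_0\ge2$, then

$$\Delta_\ell(|u|,n)\le\frac2\kappa\Big(\frac{\rho_\ell}{|u|}\Big)^{1+r_\ell}+\kappa\Big(\frac{|u|}{\rho_{\ell+1}}\Big)^{1+r_{\ell+1}}+|u|^\theta.\tag{5.2}$$

Let $p_k=K\Delta_\ell$ be the bound from Lemma 4.3 on the conditional probability that block $k$ is not good. Choose $\kappa$ small, then $M_0$ large, then $\delta$ small, so that $p_k\le\frac12$ throughout the stated range.

A good block multiplies $|u|$ by at least $1+\kappa v_*/4$ when the motion is outward, and by at most $1-\kappa v_*/4$ when it is inward. Along a run of good blocks, each term of (5.2) is thus dominated by a geometric series. Hence $\sum p_k\le K$.

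Since $(1-p)e^{2p}\ge1$ for $0\le p\le\frac12$, the sequence

$$1\{\text{blocks }1,\dots,k\text{ are good}\}\,\exp\Big(2\sum_{j\le k}p_j\Big)$$

is a submartingale. So with probability at least $e^{-2K}$, every block is good until the target is reached in (i), or until time $N$ in (ii). The time bound in (i) holds because good blocks have speed at least $av_*/2$. □

**Lemma 5.3.** *Let $\ell\le L$ and $M\ge1$. From any $(u,x)$ with $|u|\le M\rho_\ell$, the process can reach, at scale $\rho_\ell$, the set where*

$$X\in\hat C,\quad s_Cu\ge M\rho_\ell\qquad\text{for some }C\text{ of level }\ell\text{ with }E_\ell(x,C)>0.$$

**Proof.** For $\ell=0$, choose $C$ with $E_0(x,C)>0$. By the ergodic theorem there is a path from $x$, of some fixed length $n\ge4M/v_*$, that has positive probability under $P(\eta^\circ)$, ends in $C$, and has mean of $g$ within $v_*/4$ of $v_C$. By continuity the process follows this path with probability at least $c_1$. Then (5.1) gives the claim.

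Assume the lemma at level $\ell<L$. All the following moves are at scale $\rho_{\ell+1}$. First, for every $C$ of level $\ell$ and every $M'\ge1$,

$$\text{from }\{X\in\hat C,\ |u|\le M'\rho_{\ell+1}\}\text{ the process can reach }\{X\in\hat C,\ s_Cu\ge M'\rho_{\ell+1}\}.\tag{5.3}$$

To see this, use Lemma 5.2 to move inward to $|u|\le M_0\rho_\ell$, if the starting point is on the wrong side. Apply the induction hypothesis with $M_0$; from $\hat C$, the only class it can select is $C$. Then use Lemma 5.2 to move outward.

Now start from $(u,x)$ with $|u|\le M\rho_{\ell+1}$.

*Step 1.* The process can reach the basin of some $C$ of level $\ell$ with $E_\ell(x,C)>0$. If $|u|\le\rho_\ell$, use the induction hypothesis. If $|u|>\rho_\ell$ and $\ell\ge1$, use Lemma 4.4, which applies because $\kappa|u|^{-r_\ell}\le\kappa|u|/a$. If $\ell=0$, follow a path of fewer than $d$ steps.

*Step 2.* By (5.3), it can then reach a state with $X\in\hat C$ and $|u|\ge\rho_{\ell+1}$.

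*Step 3.* Choose $D$ of level $\ell+1$ with $(\mu_CE_{\ell+1})(D)>0$. The product rule gives $E_{\ell+1}(x,D)>0$. By (H2), $v_D$ is an average of drifts of level $\ell$, so some $C'\subset D$ of level $\ell$ has $s_{C'}=s_D$. By (H1), the row of $E_{\ell+1}$ at the current state charges every point of $D$. Lemma 4.4, at level $\ell+1$, shows that the process can reach $C'$.

*Step 4.* Apply (5.3) to $C'$, with $M'\ge M$ large enough to cover the current position. Since $\hat C'\subset\hat D$, this completes the induction. □

**Proof of Proposition 5.1 at a pole.** Take $\zeta$ from Lemma 4.3 for accuracy $\varepsilon/4$, and a corresponding small $\kappa$. Put $b=M\rho_L$, where the large constant $M$ is chosen below.

Start at any time at which $|u|\le2b$. Apply Lemma 5.3 at level $L$ with $4M$, followed by Lemma 5.2(ii). With probability at least $c_1$, the process leaves $[-2b,2b]$ within $K\rho_L/a$ steps and does not return before time $N$. Repeating this argument shows that the expected number of times $i\le N$ with $|u_i|\le2b$ is at most $K_M\rho_L/a$.

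Cut $1,\dots,N$ into blocks of $\lfloor\kappa b/a\rfloor$ steps and a remainder. A block that starts at $|u|<b$ stays in $[-2b,2b]$. A block that starts at $|u|\ge b$ has empirical law within $\varepsilon/4$ of $\pi(\eta^\circ)$, except with probability at most

$$K\Big(\frac2{\kappa M^{1+r}}+|u|^\theta\Big).$$

Choose $M$ so that this is at most $\varepsilon/8$ for small $\delta$. After enlarging $K_M$ to account for the remainder,

$$E\|\nu-\pi(\eta^\circ)\|\le\frac\varepsilon2+\frac{K_M\rho_L}{aN}.$$

Since $\rho_L/a=a^{-r/(1+r)}$, it suffices to take $K_\varepsilon=2K_M/\varepsilon$. □

**Proof of Theorem 2.2.** Fix $\varepsilon>0$. Cover the support of $\chi$ by finitely many balls of radii $\delta/2$ supplied by Proposition 5.1. Take each $\delta\le\varepsilon$ so small that $f$ and $F$ vary by at most $\varepsilon$ on the concentric ball of radius $2\delta$. Let $\delta_*$ be the least of these $\delta$, and choose $\beta>0$ smaller than all the corresponding numbers $1/(1+r)$.

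For $a=(1-\delta_*)^j$, the times with $(1-\delta_*)a<a_i\le a$ form an interval. Cut this interval into *stretches* of $\lceil a^{\beta-1}\rceil$ steps and a remainder. The sum of $a_i$ over all the remainders is finite, so they do not affect (2.4).

For a stretch $s$, let $\tau_s=\sum_{i\in s}a_i$. Let $D_s$ be the norm of the sum in (2.4) taken over $s$, so that $D_s\le K\tau_s$. A late stretch that meets the support of $\chi$ satisfies the hypotheses of Proposition 5.1 for one of the balls. Uniform continuity of $\chi$ then gives

$$E[D_s\mid\text{history at the start of }s]\le K\varepsilon\tau_s,$$

with $K$ independent of $\varepsilon$.

By (2.2), $a_nt_n\le\sum_ia_i^2$. The stretches that start while $t_n\in[k,k+1)$ therefore satisfy $\sum\tau_s^2=O(k^{-\beta})$. By Azuma's inequality, their sum $\sum D_s$ exceeds $(2K+1)\varepsilon$ with probability at most $\exp(-c_1k^\beta)$.

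The Borel–Cantelli lemma and $\tau_s\to0$ now bound the upper limit in (2.4) by $(2K+1)(T+2)\varepsilon$, almost surely. Let $\varepsilon\downarrow0$ along a sequence. □

## 6. CONCLUDING REMARKS

The crossing argument uses analyticity only through (2.3). For a scalar parameter, Theorem 2.2 therefore covers an isolated interior pole of a $C^\infty$ family, provided (B2) holds and every off-diagonal entry either vanishes identically near the pole or has a nonzero derivative of some order there. It also covers symmetric kinks such as $|\eta-\eta^\circ|$. The two counterexamples of Section 3 violate (2.3) because some transitions occur on only one side of the pole.

Three matters are not settled here. Poles on the boundary of $G$ have been excluded. No general criterion is given for an unbalanced pole to capture the iterates. Finally, when $p\ge2$, Theorem 2.3 confines interior failures of the ODE approximation to codimension two, but does not assert that the iterates avoid that set.
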